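# How Long Must Group Irrationality Last? Anonymous Social Learning with Unlimited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen (2024) shows that averaging rules are susceptible to *group irrationality*: a misinformed society may believe in a state that none of its members would learn alone. This paper allows every anonymous rule, with unlimited memory. Fix $K\ge3$ states. Suppose that likelihood ratios are bounded and that each of at most $n$ members has a best-fitting state, with a small margin $\gamma$. With correlated signals, the best worst-case expected belief on the members' best-fitting states tends to exactly $2/(K+1)$. With independent signals, group irrationality can be eliminated, but when $\log n\ge C_K\log^2(1/\gamma)$, passing the same barrier takes $n^{\Theta(\log(1/\gamma))}$ periods. A rule that sees names needs only $O(\gamma^{-2})$ periods.

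JEL Classification: D81, D83

Keywords: Social learning, model misspecification, group irrationality, anonymity, speed of learning

> "Ask not, who hath said this or that, but look to what he says."
> —Thomas à Kempis, *The Imitation of Christ*

> "Insanity in individuals is something rare—but in groups, parties, nations, and epochs it is the rule."
> —Friedrich Nietzsche, *Beyond Good and Evil*

## 1 Introduction

Many institutions record opinions without recording who held them. Secret ballots, anonymous surveys and unattributed minutes all work this way. A modest demand on such an institution is that it reach a conclusion that at least one participant would have reached alone. Can this demand be met, and how soon?

Chen (2024) calls its failure group irrationality. In his model, individuals update a common belief with possibly misspecified models, and society pools their posteriors. His Proposition 2 states that every regular pooling rule is susceptible to group irrationality. Regular rules have no memory and resemble power means near extreme beliefs, so the result leaves open whether a more sophisticated procedure would solve the problem.

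I consider all procedures that do not use names. They may be nonlinear, random and dependent on the whole history. Call a state a *favorite* if some member would learn it alone. I evaluate a procedure by the expected belief it places on favorites, in the worst society with at most $n$ members, bounded likelihood ratios, and a relative-entropy margin $\gamma$ for each member. The number of states $K\ge3$ is fixed and $\gamma$ is small.

Proposition 1 gives a benchmark. With names, a guarantee close to one takes $O(\gamma^{-2})$ periods. Without names, a hedged log-linear rule guarantees almost $2/(K+1)$ in the same time. If signals may be correlated, no anonymous rule ever exceeds $2/(K+1)$.

Theorem 1, the main result, concerns independent signals and large societies, meaning $\log n\ge C_K\log^2(1/\gamma)$. The barrier can now be passed, but the time needed is
$$n^{\Theta(\log(1/\gamma))}.$$
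Thus no anonymous rule succeeds in time polynomial in $n$ and $1/\gamma$. The lower bound constructs a society in which everyone would learn the same state, and others in which no one would learn that state, whose anonymous records are nearly identical.

Two further results also assume independent signals. Proposition 2 gives an anonymous log-linear rule, with history-dependent weights, that avoids group irrationality almost surely in the limit. So Chen's impossibility does not extend to rules with memory in this case, and a bound on time is what survives. Theorem 2 treats small groups. With three states and fixed $n$, the time needed as $\gamma\to0$ is at least of order $(1/\gamma)^{\sqrt{8n}-3}$.

Section 2 gives examples, and Sections 3 and 4 describe the model. Sections 5 to 8 state the results. Sections 9 and 10 review the literature and conclude. All proofs are in the Appendix.

## 2 Examples

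Consider two individuals, with states and signals in $\{0,1,2\}$. Both believe that in state $\theta$ the signal $\theta$ has some fixed probability above $1/3$ and the other two are equally likely. Learning alone, each settles on the state whose signal she sees most often.

**Example 1.** (Correlated signals) In a *unanimous* society, the two signals are independent with distribution $(9,8,8)/25$. Both individuals would learn state 0. In a *divided* society, the joint distribution is $1/625$ times

| | $s_2=0$ | $s_2=1$ | $s_2=2$ |
|---|---|---|---|
| $s_1=0$ | 81 | 54 | 90 |
| $s_1=1$ | 90 | 64 | 96 |
| $s_1=2$ | 54 | 32 | 64 |

The marginals are $(9,10,6)/25$ and $(9,6,10)/25$, so the individuals would learn states 1 and 2. Yet the unordered pair of signals has the same law in both societies. An anonymous rule that learns state 0 in the first also learns it in the second.

**Example 2.** (Independent signals) Keep the divided society's marginals, but make its signals independent. Both individuals now see signal 1 with probability $60/625$, compared with $64/625$ under unanimity. Disagreement leaves a trace in the record. The question is how faint that trace can be in a larger society.

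## 3 Model Setup

The state space is $\Theta=\{0,1,\dots,k\}$, with $K=k+1\ge3$. A ***society*** has finitely many members. Member $i$ has a finite signal space and a perceived model $\hat l_i(s|\theta)>0$, under which distinct states have distinct distributions. Signal profiles are i.i.d. over time, with a full-support true distribution. The initial social belief $v_0$ is uniform.

### 3.1 Private learning stage

In period $t$, member $i$ observes $s_{i,t}$ and forms the posterior $\mu_{i,t}(\theta)\propto v_{t-1}(\theta)\hat l_i(s_{i,t}|\theta)$. Given $v_{t-1}$, this is equivalent to the ***report***
$$X_{i,t}(\theta)=\log\frac{\hat l_i(s_{i,t}|\theta)}{\hat l_i(s_{i,t}|0)}.$$
Her ***type*** is $m_i=\mathbb E X_{i,t}$. Reports and types vanish at $\theta=0$, and I regard them as vectors in $\mathbb R^k$.

### 3.2 Social learning stage

An ***anonymous rule*** chooses a full-support belief $v_t$ as a possibly random function of the multisets of posteriors in periods $1,\dots,t$. Equivalently, it depends on the ***record***, which is the sequence of multisets of reports. The law of the record does not depend on the rule.

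### 3.3 Group irrationality

The difference $m_i(\theta)-m_i(\theta')$ is the relative entropy of $\theta'$ minus that of $\theta$ under $i$'s model. Alone, she would therefore concentrate on $\Theta_i=\arg\max_\theta m_i(\theta)$ (Berk, 1966). These are her ***favorites***.

Following Chen (2024), ***group irrationality*** occurs if $v_t(\cup_i\Theta_i)$ does not converge to one. His definition uses the posteriors, which is equivalent. A perception is *innocuous* if its only favorite is the true state.

**Assumption 1.** (Bounded evidence) *Always $|X_{i,t}(\theta)-X_{i,t}(\theta')|\le1$.*

**Assumption 2.** (Margin) *Each $i$ has a state $\theta_i$ with $m_i(\theta_i)\ge m_i(\theta)+\gamma$ for all $\theta\ne\theta_i$.*

**Assumption 3.** (Independence) *Signals are independent across members.*

**Definition 1.** The ***guarantee*** at time $t$ is
$$V_t(n,\gamma)=\sup_{\text{anonymous rules}}\ \inf_{\text{societies}}\ \mathbb E\,v_t(\cup_i\Theta_i),$$
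where societies have at most $n$ members and satisfy Assumptions 1 to 3. Define $V_t^{\rm cor}(n,\gamma)$ in the same way without Assumption 3, so that $V_t^{\rm cor}\le V_t$.

Allowing point-mass outputs would not change these suprema, and I use such outputs when convenient.

## 4 Discussion of Assumptions

**Anonymity.** Following a single member avoids group irrationality, so a lower bound needs some restriction on rules. Anonymous rules include all symmetric aggregators in Chen's model, such as the equally weighted power means. They exclude weights attached to names. As in that model, individuals adopt the social belief each period and keep no separate account of their own evidence.

**Bounded evidence and margin.** These assumptions make each individual's problem easy, so any long delay is due to aggregation. The rule may know $n$ and $\gamma$.

**The criterion.** Society may choose any member's favorite. It need not find the truth, the most popular favorite, or the members' models. A weak criterion makes a lower bound stronger. With two states the problem disappears, because either the society is unanimous or both states are favorites.

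## 5 A Benchmark Characterization

The ***hedged log-linear rule*** finds the state that maximizes the sum of all reports so far. It gives that state probability $2/(K+1)$ and every other state $1/(K+1)$.

**Proposition 1.** (Benchmark) *Let $n\ge2$ and $0<\gamma\le1/(12K)$.*

*(i) Under Assumptions 1 and 2, a rule that sees names can guarantee $1-Ke^{-\gamma^2t/2}$ while treating members symmetrically.*

*(ii) For every $t\ge1$,*
$$\frac2{K+1}-e^{-\gamma^2t/2}\le V_t^{\rm cor}(n,\gamma)\le\frac2{K+1}.$$
*The hedged log-linear rule achieves the lower bound.*

*(iii) If signals may be correlated, every anonymous rule produces group irrationality with positive probability in some two-member society.*

The lower bound in (ii) has a simple explanation. In a unanimous society, the rule soon identifies the common favorite. In any other society there are at least two favorites, and each receives at least $1/(K+1)$.

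## 6 The Duration of Group Irrationality

**Theorem 1.** (Duration of group irrationality) *Fix $K\ge3$. There are constants $\gamma_0>0$ and $C<\infty$, depending only on $K$, such that for all $0<\gamma\le\gamma_0$ and $n\ge2$:*

*(i) If $\log n\ge C\log^2(1/\gamma)$ and $t\le n^{\log(1/\gamma)/160}$, then*
$$V_t(n,\gamma)\le\frac2{K+1}+\frac1n.$$

*(ii) If $t\ge(n/\gamma)^{C\log(1/\gamma)}$, then $V_t(n,\gamma)\ge1-1/n$.*

The constants are not optimized. With Proposition 1, the theorem shows that the guarantee in a large society has a long plateau. It approaches $2/(K+1)$ in the time one individual needs to learn, and it stays there for $n^{\Theta(\log(1/\gamma))}$ periods. Let $T(n,\gamma)$ be the first $t$ with $V_t(n,\gamma)\ge2/3$.

**Corollary 1.** *Let $\gamma\le\gamma_0$ and $\log n\ge C\log^2(1/\gamma)$.*

*(i) $T(n,\gamma)=n^{\Theta(\log(1/\gamma))}$, with constants depending only on $K$.*

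*(ii) There are two societies of at most $n$ members, satisfying Assumptions 1 to 3, such that everyone favors state 0 in the first and no one does in the second. For every anonymous rule and every $t\le n^{\log(1/\gamma)/160}$, their values of $\mathbb E v_t(0)$ differ by at most $1/n$.*

Suppose that state 0 is true in the first society and false in the second. A rule that learns the truth in the first, innocuous society within this horizon must be nearly certain of a false state in the second. No member of the second society would learn that state alone.

### 6.1 Proof sketch

**The role of moments.** Under independence, the record reveals the ***power sums*** of the types,
$$p_\alpha=\sum_i\prod_{\theta=1}^k m_i(\theta)^{\alpha_\theta}.$$
Those of degree $|\alpha|\le d$ can be estimated in $n^{O(d)}$ periods. Conversely, I construct large societies that share these power sums and cannot be distinguished for $n^{\Omega(d)}$ periods. The issue is then the degree needed to locate a favorite.

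**Why the degree is logarithmic.** Use types of magnitudes $\gamma,\Lambda\gamma,\dots,\Lambda^d\gamma$, with larger magnitudes much rarer. Each moment is governed by one scale, so odd moments can be adjusted while even moments stay fixed. This reduces matching all moments of degree at most $d$ to matching two means and one cross moment, which three points can do. There is room for order $\log(1/\gamma)$ scales. In the other direction, a polynomial with a bounded number of roots at each scale suffices to single out a favorite.

*Remark 1.* The societies in the lower bound have a common perception and different signal distributions. The bound also holds with i.i.d. uniform signals and different perceptions. In Appendix A.3, all signal probabilities $\pi_i(s)$ are multiples of some $1/M$. Draw signals uniformly from $M$ points, and let $i$ divide them into classes of sizes $M\pi_i(s)$. If she assigns probability $\hat l(s|\theta)/(M\pi_i(s))$ to each point of class $s$, her reports have the same law as before.

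## 7 Immunity in the Long Run

Theorem 1(i) cannot be strengthened to a permanent failure. This remains true if social odds must lie between the members' odds, as in Chen's Assumption 3.

**Proposition 2.** (An immune anonymous rule) *There is a deterministic anonymous rule under which each $v_t$ is a normalized weighted geometric mean of the current posteriors, and which has the following property. In every society with independent signals, almost surely $v_t(\Theta_i)\to1$ for some member $i$.*

Assumptions 1 and 2 are not needed. The rule estimates the members' report distributions up to relabeling and keeps track of one of them. It then weights each report by the probability that it came from that distribution.

## 8 Extension: Small Societies

Theorem 1(i) uses rare types and hence many members. A different construction needs only one member for each moment.

**Theorem 2.** (Small societies) *Let $K=3$, $d\ge1$ and $n\ge d(d+3)/2$. There are $C_d,\gamma_d>0$ such that for all $0<\gamma\le\gamma_d$ and all $t$,*
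$$V_t(n,\gamma)\le\tfrac12+C_d\,\gamma^{d+1}\sqrt t.$$
*Hence $T(n,\gamma)\ge(6C_d)^{-2}\gamma^{-2(d+1)}$.*

The largest admissible $d$ has $2(d+1)>\sqrt{8n}-3$. As $\gamma\to0$, one person needs order $\gamma^{-2}$ periods. An anonymous pair needs at least order $\gamma^{-4}$, a committee of five $\gamma^{-6}$, and a committee of nine $\gamma^{-8}$.

## 9 Related Literature

This paper draws on three literatures. The first is non-Bayesian social learning. The closest work is Chen (2024), from which I take the model and the notion of group irrationality. Jadbabaie et al. (2012) and Molavi et al. (2018) give conditions for learning with correct models. Kayaalp et al. (2022) compare the speeds of linear and log-linear pooling, and Oukaci et al. (2026) allow predetermined time-varying rules. These papers analyze particular classes of pooling formulas. The lower bounds here depend only on the information a rule receives, in the spirit of robust forecast aggregation (Arieli et al., 2018).

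The second is inference from anonymous data. W.-N. Chen and Wang (2018) find error exponents for anonymous detection with known distributions. Matching moments to make sums of independent indicators close is an established method (Daskalakis and Papadimitriou, 2015; Diakonikolas et al., 2015). The latter paper also shows that estimating *all* the parameters of such a sum can take exponentially many samples. Lemmas 4 and 6 use standard Fourier and logarithmic expansions of this kind. Hardness of estimating every type does not imply hardness of finding one favorite, as the two-state case shows.

The third is sign representation by polynomials. Minsky and Papert (1969) proved that an intersection of two halfspaces requires unbounded degree. For two majorities, Beigel et al. (1995) gave a logarithmic upper bound using Newman's (1964) approximation. Sherstov (2009, Theorem 1.10) proved the matching lower bound, improving on O'Donnell and Servedio (2003). This is the source of the logarithm in Theorem 1.

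Lemma 5 adapts the upper-bound construction. For $K=3$, Lemma 3 is a dual form of Sherstov's degree bound. I prove it directly because the application needs a bound on the number of individuals and simultaneous matching for all pairs of nonzero states. The moment sequence in Lemma 2 modifies the lognormal sequence of Stieltjes (1894). The separation of monomials by scale in Theorem 2 borrows the idea of Viro's (1984) patchworking.

## 10 Conclusion

With three or more states, group irrationality can result from the loss of names alone, however carefully opinions are pooled. With correlated signals, memory does not remove it. With independent signals, memory does, but in large societies the worst-case delay is $n^{\Theta(\log(1/\gamma))}$. I have not determined the best constant in this exponent, the order of the delay when $\log n$ is much smaller than $\log^2(1/\gamma)$, or whether the exponent in Theorem 2 is optimal.

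## A Proofs

### A.1 Auxiliary Results

For $m\in\mathbb R^k$ with $\|m\|_\infty\le1/(4K)$, put $m(0)=0$. The ***standard member*** of type $m$ has signal space $\Theta$, and her perception and true distribution are
$$\hat l(s|\theta)=\frac{e^{\mathbf 1\{s=\theta\}}}{e+k},\qquad \pi_m(s)=m(s)+\frac{1-\sum_\theta m(\theta)}K\ \ge\ \frac1{2K}.$$
Her report is $X(\theta)=\mathbf 1\{s=\theta\}-\mathbf 1\{s=0\}$. It satisfies Assumption 1 and has mean $m$. In a society of standard members, the record consists of the signal counts in each period.

**Lemma 1.** *Suppose that 0 is the only favorite in society $U$, and that for each $1\le a<b\le k$, all favorites in society $D_{ab}$ lie in $\{a,b\}$. Suppose the $t$-period record of each $D_{ab}$ is within total variation distance $\varepsilon$ of that of $U$. Then every anonymous rule has $\mathbb E v_t(\cup_i\Theta_i)\le2/(K+1)+\varepsilon$ in one of these societies.*

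*Proof.* Let $w$ be the smallest of these expectations, and let $\bar v=\mathbb E_Uv_t$. Then $w\le\bar v(0)$ and $w\le\bar v(a)+\bar v(b)+\varepsilon$. Averaging over pairs gives $w\le2(1-w)/k+\varepsilon$. Hence $w\le2/(k+2)+\varepsilon$. □

### A.2 Proof of Proposition 1

(i) For each $i$, select a maximizer of $\sum_{\tau\le t}X_{i,\tau}(\theta)$. By Hoeffding's inequality, it differs from $\theta_i$ with probability at most $ke^{-\gamma^2t/2}$. Output the average of the point masses on the selected states.

(ii) In a unanimous society, apply Hoeffding's inequality to the average report in each period. The hedged rule selects the common favorite except with probability $ke^{-\gamma^2t/2}$, and a mistake costs $1/(K+1)$. In any other society, favorites always receive at least $2/(K+1)$.

For the upper bound, let $m=(-\gamma,\dots,-\gamma)$ and $\pi=\pi_m$. Society $U$ has two independent standard members of type $m$. Put $g=\mathbf 1_a-\mathbf 1_b$. Society $D_{ab}$ has the same perceptions and the joint distribution
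$$\pi(s)\pi(s')+2\gamma\,[g(s)\pi(s')-\pi(s)g(s')].$$
This is positive because $8K\gamma<1$. Its marginals are $\pi\pm2\gamma g$, so the types are $m\pm2\gamma g$. They favor $a$ and $b$ with margin $\gamma$. The bracket is antisymmetric, so the unordered pair has the same law as in $U$. Apply Lemma 1 with $\varepsilon=0$.

(iii) Otherwise, bounded convergence gives $\mathbb Ev_t(\cup_i\Theta_i)\to1$ in each of these finitely many societies. This contradicts Lemma 1. □

### A.3 Proof of Theorem 1 (i)

Set $\lambda=32$ and $\Lambda=\lambda^2$, and let $d\ge1$.

**Lemma 2.** *There is a positive integer $N_0\le\Lambda^{3d^2}$ with the following property. For each $z\in\{-7,-1,1,5\}$, some probability measure $\rho_z$ on $\operatorname{sign}(z)\{1,\Lambda,\dots,\Lambda^d\}$ has masses that are multiples of $1/N_0$ and satisfies, for $0\le r\le d$,*
$$\int x^r\,d\rho_z=\begin{cases}\lambda^{r^2}&r\text{ even},\\ z\lambda^{r^2}&r\text{ odd}.\end{cases}\tag{1}$$

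*Proof.* By reflection, it suffices to treat $z\in\{1,5,7\}$. Let $b_r=1$ for even $r$ and $b_r=z$ for odd $r$. Define the matrix $\Gamma_{rj}=\lambda^{-(r-j)^2}$ for $0\le r,j\le d$. The row sums of $\Gamma-I$ are at most $2/31$. So $\Gamma u=b$ has a solution with
$$\|u-b\|_\infty\le7\cdot\frac{2/31}{1-2/31}<1.$$
In particular, every $u_j$ is positive. Put mass $w_j=\lambda^{-j^2}u_j$ at $\Lambda^j$. Then
$$\sum_jw_j\Lambda^{jr}=\lambda^{r^2}(\Gamma u)_r=\lambda^{r^2}b_r.$$
This proves (1), and the case $r=0$ shows that the total mass is one.

The moments are integers, so
$$w_j\prod_{i\ne j}(\Lambda^j-\Lambda^i)=\int\prod_{i\ne j}(x-\Lambda^i)\,d\rho_z$$
is an integer. The product on the left divides $N_0=\Lambda^{d^2}\prod_{s=1}^d(\Lambda^s-1)^2\le\Lambda^{3d^2}$. □

**Lemma 3.** *Let $N=8N_0^k$ and $\delta=1/(8K^2\Lambda^d)$. There are lists $U$ and $D_{ab}$, $1\le a<b\le k$, each of $N$ standard types with margin $\delta$, whose power sums agree up to degree $d$. Every type in $U$ favors 0. Every type in $D_{ab}$ favors $a$ or $b$.*

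*Proof.* Draw a vector $z$, and then draw $x_\theta\sim\rho_{z_\theta}$ independently for $\theta=1,\dots,k$. For $U$, take every $z_\theta=-1$. For $D_{ab}$, take $z_\theta=-1$ outside $\{a,b\}$, and let
$$(z_a,z_b)=(5,5),\ (1,-7),\ (-7,1)\quad\text{with probabilities }\tfrac28,\ \tfrac38,\ \tfrac38.$$
In both cases $\mathbb Ez_a=\mathbb Ez_b=-1$ and $\mathbb Ez_az_b=1$. By (1), for $|\alpha|\le d$,
$$\mathbb E x^\alpha=\lambda^{\sum_\theta\alpha_\theta^2}\ \mathbb E\prod_{\theta:\ \alpha_\theta\text{ odd}}z_\theta.$$
So these moments agree. All masses are multiples of $1/N$, so each distribution is that of a list of $N$ points.

Define $m(\theta)=\delta(k+\theta)x_\theta$. This linear map preserves equality of power sums, and $\|m\|_\infty\le1/(4K)$. The integers $(k+\theta)x_\theta$ are nonzero. They are also distinct, because the multipliers are distinct and differ by factors smaller than 2. Hence the margin is at least $\delta$. In $U$, all coordinates are negative. In $D_{ab}$, coordinate $a$ or $b$ is positive and those outside $\{a,b\}$ are negative. □

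**Lemma 4.** *Suppose two lists of $N$ standard types have equal power sums up to degree $d$, and $n\ge(16K^2(d+1)N^2)^2$. Form two societies with independent signals from $L=\lfloor n/N\rfloor$ copies of each list. Their one-period records are within total variation distance $n^{2K-1-(d+1)/4}$.*

*Proof.* Take complex $u_1,\dots,u_k$ of modulus one, and put $u_0=1$ and $r=\max_s|u_s-1|$. The characteristic function of the counts from the first list is
$$G=\prod_{i=1}^N(1+y_i),\qquad y_i=\sum_s\pi_{m_i}(s)(u_s-1).$$
Define $G'$ in the same way for the second list.

Each $y_i$ is the same affine function of $m_i$, so the sums $\sum_iy_i^j$ agree between the lists for $j\le d$. By Newton's identities, so do the elementary symmetric polynomials $e_j(y)$. Since $|e_j(y)|\le(Nr)^j/j!$, we have
$$|G-G'|\le2(Nr)^{d+1}$$
when $Nr\le1$. The same bound is immediate when $Nr>1$.

Next,
$$|1+y_i|^2=1-\sum_{s<s'}\pi_{m_i}(s)\pi_{m_i}(s')|u_s-u_{s'}|^2\le1-\frac{r^2}{4K^2}.$$
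Thus $|G|,|G'|\le e^{-Nr^2/(8K^2)}$. Using $(L-1)N\ge n/2$ and $x^je^{-x}\le j^j$, we obtain
$$|G^L-G'^L|\le2n(Nr)^{d+1}e^{-nr^2/(16K^2)}\le2n\left(\frac{16K^2(d+1)N^2}n\right)^{(d+1)/2}\le2n^{1-(d+1)/4}.$$
By Fourier inversion, this bounds the difference between the two probabilities of any count vector. There are at most $(n+1)^k\le n^{2k}$ count vectors. Summing and dividing by two proves the lemma. □

To finish, let $d$ be the largest integer with $8K^2\Lambda^d\gamma\le1$, so that $\delta\ge\gamma$. For sufficiently small $\gamma_0$,
$$d+1\ge\max\{16K,\ \tfrac1{20}\log(1/\gamma)\}.$$
Also $\log N=O(K\log^2(1/\gamma))$, so the size condition of Lemma 4 holds when $C$ is large. Replicate the lists of Lemma 3. The resulting societies have at most $n$ members and satisfy Assumptions 1 to 3.

Since $t\le n^{(d+1)/8}$, the $t$-period record of each $D_{ab}$ is within total variation distance
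$$t\,n^{2K-1-(d+1)/4}\le n^{2K-1-(d+1)/8}\le1/n\tag{2}$$
of that of $U$. Apply Lemma 1. □

### A.4 Proof of Theorem 1 (ii) and Corollary 1

Let $J=\lceil\log_2(1/\gamma)\rceil$. Implied constants depend only on $K$.

**Lemma 5.** *There are polynomials $q_\theta(m)$, $\theta\in\Theta$, of degree at most $\bar d=O(J)$, each with absolute coefficients summing to at most $B=2^{O(J)}$. For every type allowed by Assumptions 1 and 2, they satisfy:*

*(i) $q_\theta(m)\le0$ unless $\theta$ is the favorite of $m$;*

*(ii) $\sum_\theta q_\theta(m)\ge\eta$, where $\eta=2^{-O(J^2)}$.*

*Proof.* Let $h$ be the least integer with $\varepsilon=9^{-h}\le1/(4K)$. Define
$$A(x)=\prod_{j=0}^J(x+2^{-j})^{2h},\qquad Q(x)=A(x)+A(-x),\qquad H(x)=\frac{A(x)}{Q(x)}.$$
Then $Q$ is even, $Q\ge A(0)=2^{-hJ(J+1)}$, and $0\le H\le1$.

For $x\in[\gamma,1]$, every ratio $|x-2^{-j}|/(x+2^{-j})$ is at most one. The ratio with $2^{-j}\le x<2^{1-j}$ is at most $1/3$. Hence $A(-x)\le\varepsilon A(x)$, which gives $H(x)\ge1-\varepsilon$ and $H(-x)\le\varepsilon$. Put
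$$W(m)=\prod_{\theta<\theta'}Q(m(\theta)-m(\theta')),\qquad q_\theta(m)=W(m)\Big[\prod_{\theta'\ne\theta}H(m(\theta)-m(\theta'))-\varepsilon\Big].$$
The denominators cancel. So $q_\theta$ is a sum of boundedly many products of $O(J)$ affine factors with bounded coefficients. This gives the bounds on $\bar d$ and $B$.

If $\theta$ is not the favorite, one factor $H$ is at most $\varepsilon$, which proves (i). For the favorite, the product is at least $1-k\varepsilon$. Therefore $\sum_\theta q_\theta\ge W(1-2K\varepsilon)\ge W/2$, which proves (ii). □

**Lemma 6.** *Under Assumptions 1 and 3, the $t$-period record of a society with at most $n$ members yields estimates with*
$$\mathbb E|\hat p_\alpha-p_\alpha|\le\bar d\,(4kn)^{\bar d}/\sqrt t\qquad\text{for all }|\alpha|\le\bar d.$$

*Proof.* The size $p_0$ is observed. For the other power sums, work with polynomials in $z=(z_1,\dots,z_k)$, discarding terms of degree above $\bar d$. Use the submultiplicative norm $\|f\|=\sum_\alpha|f_\alpha|\kappa^{|\alpha|}$, where $\kappa=1/(4kn)$.

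The polynomial $Y_\tau=\prod_i(1+z\cdot X_{i,\tau})$ is determined by the record. By independence, its mean is $Y=\prod_i(1+z\cdot m_i)$. Its coefficients are bounded in absolute value by the coefficients $c_\alpha$ of $(1+\sum_\theta z_\theta)^n$, and
$$\sum_{\alpha\ne0}c_\alpha\kappa^{|\alpha|}\le e^{1/4}-1<\tfrac12.$$
Let $\bar Y$ be the average of $Y_1,\dots,Y_t$. Then $\|\bar Y-1\|$ and $\|Y-1\|$ are at most $1/2$. Bounding the variance of each coefficient gives $\mathbb E\|\bar Y-Y\|\le1/(2\sqrt t)$.

If $\|f\|,\|g\|\le1/2$, then $\|f^j-g^j\|\le j2^{1-j}\|f-g\|$. The series for the logarithm therefore gives
$$\mathbb E\|\log\bar Y-\log Y\|\le1/\sqrt t.$$
The coefficient of $z^\alpha$ in $\log Y$ is $(-1)^{|\alpha|-1}(|\alpha|-1)!\,p_\alpha/\alpha!$. Define $\hat p_\alpha$ from $\log\bar Y$ by the same formula. The bound follows because $\alpha!/(|\alpha|-1)!\le\bar d$. □

The score $S_\theta=\sum_iq_\theta(m_i)$ is a linear combination of power sums. Estimate it by Lemma 6, and output a state with the largest estimate $\hat S_\theta$.

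By Lemma 5, a state that no one favors has $S_\theta\le0$, while some state has score at least $\eta/K$. An error therefore requires $\sum_\theta|\hat S_\theta-S_\theta|\ge\eta/K$. By Markov's inequality, its probability is at most
$$\frac{K^2B\,\bar d\,(4kn)^{\bar d}}{\eta\sqrt t}=\frac{(n/\gamma)^{O(\log(1/\gamma))}}{\sqrt t}.$$
This is at most $1/n$ when $C$ is large, which proves Theorem 1(ii).

In the range of Corollary 1, we may assume $n\ge1/\gamma>6$. Part (i) then follows from Theorem 1, and part (ii) follows from (2). □

### A.5 Proof of Proposition 2

Let $P_i$ be the law of $i$'s report, and let $P=(P_1,\dots,P_n)$, where $n$ is the observed size. Write $\mathcal L(P)$ for the law of the multiset of independent draws. Its generating polynomial is $\prod_i\sum_xP_i(x)z_x$. By unique factorization, and since each factor's coefficients sum to one, $\mathcal L(P)$ determines $P$ up to order.

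*The rule.* After period $t$, consider tuples of distributions on the reports seen so far. Choose a tuple $\hat P^t$ that minimizes the total variation distance from $\mathcal L(\hat P^t)$ to the empirical law of the multisets. Order it so that $\hat P_1^t$ is an entry closest to $\hat P_1^{t-1}$, using any fixed convention for ties and for $t=1$.

On observing the multiset $M$ in period $t+1$, set
$$Z_{t+1}=\mathbb E_{\hat P^t}[X_1\mid M],\qquad v_{t+1}(\theta)\propto v_t(\theta)e^{Z_{t+1}(\theta)}.$$
Use the average report in the first period and whenever $M$ has estimated probability zero. In every case $Z_{t+1}$ is a convex combination of the current reports. So $v_{t+1}$ is a normalized weighted geometric mean of the posteriors.

*Convergence of the estimates.* Almost surely, all possible reports eventually appear and the empirical law converges. Hence $\mathcal L(\hat P^t)\to\mathcal L(P)$. By compactness, every limit point of $\hat P^t$ is a permutation of $P$.

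If all $P_i$ coincide, then $\hat P_1^t$ converges to their common value. Otherwise, let $\sigma$ be the least distance between distinct $P_i$. Eventually each tuple is entrywise within $\sigma/5$ of a permutation of $P$. Suppose $\hat P_1^{t-1}$ is near $P_i$. Then some entry of $\hat P^t$ is within $2\sigma/5$ of it, while entries near a different law are at least $3\sigma/5$ away. So the first entry stays near the same law, and $\hat P_1^t\to P_i$ for some $i$.

*Convergence of beliefs.* If $M$ had law $\mathcal L(\hat P^t)$, the mean of $Z_{t+1}$ would equal the mean of $\hat P_1^t$. Since reports are bounded and $\mathcal L(\hat P^t)\to\mathcal L(P)$, the true conditional mean of $Z_{t+1}$ tends to $m_i$. The strong law for bounded martingale differences gives
$$\frac1t\log\frac{v_t(\theta)}{v_t(0)}\to m_i(\theta)\quad\text{for every }\theta.$$
Hence $v_t(\Theta_i)\to1$. □

### A.6 Proof of Theorem 2

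Since $V_t$ is nonincreasing in $n$, take $n=d(d+3)/2$.

**Lemma 7.** *There are two lists of $n$ points in $\mathbb R^2$ with equal power sums up to degree $d$. Every point of the first has two negative coordinates, and every point of the second has a positive coordinate.*

*Proof.* A *direction* is a pair $\xi=(a,b)$ of coprime nonnegative integers with $a+b\le d$. Write $J_\xi=\lfloor d/(a+b)\rfloor$ and $(\bar a_\xi,\bar b_\xi)=\xi/\|\xi\|_2$. Each nonconstant monomial of degree at most $d$ equals $(x^ay^b)^j$ for a unique direction and a unique $1\le j\le J_\xi$. Thus $\sum_\xi J_\xi=n$.

Choose signs $(\sigma_\xi,\tau_\xi)\ne(1,1)$ with $\sigma_\xi^a\tau_\xi^b=1$. One may take $(-1,1)$ if $a$ is even, $(1,-1)$ if $b$ is even, and $(-1,-1)$ if both are odd. For each $\xi$ and $1\le i\le J_\xi$, the two lists contain respectively
$$-i\,\big(R^{\bar a_\xi},R^{\bar b_\xi}\big)\qquad\text{and}\qquad-s_{\xi,i}\,\big(\sigma_\xi R^{\bar a_\xi},\tau_\xi R^{\bar b_\xi}\big).$$
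It remains to choose $R$ and positive numbers $s_{\xi,i}$ so that the power sums agree.

Fix $\xi=(a,b)$ and $j\le J_\xi$, and put $r=j(a+b)$. After division by $(-1)^rR^{j\|\xi\|_2}$, the equation for $(x^ay^b)^j$ is
$$\sum_i(s_{\xi,i}^r-i^r)+\sum_{\xi'\ne\xi}\varepsilon_{\xi,\xi',j}\sum_i(\pm s_{\xi',i}^r-i^r)=0,$$
where the signs are fixed and $\varepsilon_{\xi,\xi',j}=R^{j(a\bar a_{\xi'}+b\bar b_{\xi'}-\|\xi\|_2)}$. By the strict Cauchy–Schwarz inequality, every $\varepsilon_{\xi,\xi',j}$ tends to zero as $R\to\infty$.

Treat these coefficients as parameters. When they vanish, $s_{\xi,i}=i$ solves the system. The Jacobian there is block diagonal, and block $\xi$ has entries $j(a+b)i^{j(a+b)-1}$. Up to nonzero row and column factors, this is a Vandermonde matrix with distinct nodes $i^{a+b}$. The implicit function theorem gives a positive solution for all large $R$. □

Multiply the second coordinate in both lists by a positive constant so that no point has equal coordinates. Then rescale both lists so that every point, viewed as a type, has margin at least one. These steps preserve equality of power sums. For small $\gamma$, multiplying by $\gamma$ gives standard types with margin $\gamma$. With independent signals, they form societies $U$ and $D_{12}$ as in Lemma 1.

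The generating polynomial of the signal counts is
$$\prod_i\big(\ell(u)+\gamma y_i(u)\big)=\sum_{j=0}^n\gamma^j\ell(u)^{n-j}e_j(y(u)),$$
where $\ell(u)=(u_0+u_1+u_2)/3$ and $y_i(u)$ is a fixed linear function of the $i$-th point. By Newton's identities, the terms with $j\le d$ agree between the societies. The probabilities of each count vector therefore differ by $O_d(\gamma^{d+1})$, and each is at least $6^{-n}$.

The one-period relative entropy is at most the $\chi^2$ divergence, which is $O_d(\gamma^{2d+2})$. Relative entropy adds over periods. Pinsker's inequality then bounds the total variation distance between the records by $C_d\gamma^{d+1}\sqrt t$. Lemma 1 with $K=3$ completes the proof. □
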